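# A Short Proof of the Regret Bound for Online ℓ₁-Dictionary Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kasiviswanathan, Wang, Banerjee, and Melville proposed OIADMM, an online algorithm for dictionary learning under the ℓ₁-loss, and gave an $O(\sqrt T)$ bound on its regret. We derive this bound, with the same constant, from two applications of the basic inequality for Euclidean projections. The idea is to eliminate the splitting variable, which turns the algorithm into a projection onto a cube followed by a projection onto the set of dictionaries. The parameter setting printed in the original theorem needs a correction, as we show by example. With that correction, the bound holds for every sequence of proximal parameters that the theorem admits. The argument also improves the bound on the total constraint violation from $O(\sqrt T)$ to $O(1)$.

## 1 Introduction

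One way to spot a new story in a stream of text is to maintain a dictionary for the documents seen so far, and to flag any document that the dictionary reconstructs badly. Reconstruction errors on text tend to be concentrated on a few words, which favors the ℓ₁-loss. The size of the stream favors updating the dictionary online. Kasiviswanathan *et al.* [4] met both needs with OIADMM, which performs one linearized step of the alternating direction method of multipliers (ADMM) per round. Their main theorem [4, Theorem 4.6] bounds its regret by

$$\frac{\Phi D\sqrt T}{\sqrt{\tau_m}}+\sum_{t=1}^T\|A^{\rm opt}E_t\|_1,$$

in notation that we recall below.

The proof in [4] runs through a chain of three technical lemmas. It follows four residual matrices and five squared distances between them. It first bounds the loss of an auxiliary splitting variable, and then transfers the bound to the loss actually incurred.

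We remove the splitting variable at the start. The actual loss is then bounded directly, by adding two independent inequalities, each of which takes one or two lines of computation. The transfer step and four of the five distances disappear.

One qualification is necessary: read literally, Theorem 4.6 of [4] is false. It defines $\tau_m=\max_t 1/\tau_t$ where $1/\tau_m=\max_t1/\tau_t$ is needed. It also combines a constant penalty $\beta_t$ with arbitrarily varying proximal parameters $\tau_t$, which can produce linear regret. Appendix A gives an example of each failure. With $\tau_m$ corrected, we prove the bound for the original penalty when $\tau_t$ is constant or nondecreasing. We prove the same bound for arbitrary $\tau_t$ when that penalty is multiplied by $\tau_t/\tau_m$.

**Related Work.** The only earlier proof of this bound known to us is that of [4], which adapts the analysis of online ADMM by Wang and Banerjee [8]. We keep its telescoping quantities, and our per-round inequality (6) is that of [4, Lemma 4.5], reached by a shorter route.

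The reformulation we use is classical. Exchanging soft-thresholding for clipping is an instance of Moreau's decomposition [6], which also links linearized ADMM to primal-dual methods [1, 2]. Our matrix $S_t$ is the intermediate multiplier used by He and Yuan [3]. The treatment of the dictionary step follows the usual analysis of projected online gradient descent [10].

For a fixed problem, Lu and Yang [5] gave a very short proof of the ergodic rate of ADMM. They measure progress in a seminorm containing the constraint matrix. Here that matrix changes in every round, so their sum would not telescope. Valkonen [7] studies dynamic regret for a different, predictive online primal-dual method. Zhang *et al.* [9] analyze online ADMM with fixed constraint matrices, under a monotonicity condition like the one in case (a) of our theorem.

## 2 Preliminaries

**Notation.** We write $\langle Y,Z\rangle=\mathrm{Tr}(Y^\top Z)$, $\|Z\|$ for the Frobenius norm, and $\|Z\|_1=\sum_{i,j}|z_{ij}|$. The largest eigenvalue of $X^\top X$ is $\Psi_{\max}(X)$, so that $\|HX\|^2\le\Psi_{\max}(X)\|H\|^2$. The functions sign (with $\mathrm{sign}(0)=0$),

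$$\mathrm{soft}(r,c)=\mathrm{sign}(r)\max\{|r|-c,0\},\qquad \mathrm{clip}(r)=\max\{-1,\min\{r,1\}\}$$

act on matrices entrywise. Note that $\mathrm{soft}(r,1)=r-\mathrm{clip}(r)$.

**Projection Background.** If $\Pi_{\mathcal C}$ is the Euclidean projection onto a nonempty closed convex set $\mathcal C$, then

$$\langle Z-\Pi_{\mathcal C}(Z),\,Y-\Pi_{\mathcal C}(Z)\rangle\le0\qquad\text{for all }Y\in\mathcal C. \tag{1}$$

This says that the squared distance to $Z$ has nonnegative derivative as one moves from $\Pi_{\mathcal C}(Z)$ towards $Y$. We use (1) for two sets. The first is the set $\mathcal A$ of dictionaries, namely the nonnegative $m\times k$ matrices whose columns have ℓ₁-norm at most 1. The second is the cube $[-1,1]^{m\times n}$, whose projection is clip. Every $S$ in the cube satisfies $\langle S,Z\rangle\le\|Z\|_1$, with equality for $S=\mathrm{sign}(Z)$.

## 3 Online ℓ₁-Dictionary Learning

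We first recall the problem and the algorithm from [4].

**Definition 3.1 (Regret).** *In round $t$, the learner holds $\hat A_t\in\mathcal A$ and receives data $P_t\in\mathbb R^{m\times n}$ and codes $\hat X_t\in\mathbb R^{k\times n}$. The comparator uses codes $X_t=\hat X_t-E_t$. With $A^{\rm opt}$ a minimizer of $\sum_{t=1}^T\|P_t-AX_t\|_1$ over $\mathcal A$, the regret is*

$$R(T)=\sum_{t=1}^T\Big(\|P_t-\hat A_t\hat X_t\|_1-\|P_t-A^{\rm opt}X_t\|_1\Big).$$

### 3.1 Online ℓ₁-Dictionary Algorithm

OIADMM maintains a multiplier $\Delta_t\in\mathbb R^{m\times n}$ along with the dictionary. Given parameters $\beta_t,\tau_t>0$, round $t$ is as follows.¹

**Algorithm 1: OIADMM [4]**

$$\begin{aligned}
\widetilde\Gamma_t&=P_t-\hat A_t\hat X_t,\\
\Gamma_{t+1}&=\mathrm{soft}(\widetilde\Gamma_t+\Delta_t/\beta_t,\ 1/\beta_t),\\
G_{t+1}&=-(\Delta_t/\beta_t+\widetilde\Gamma_t-\Gamma_{t+1})\hat X_t^\top,\\
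\hat A_{t+1}&=\Pi_{\mathcal A}(\hat A_t-\tau_tG_{t+1}),\\
\Delta_{t+1}&=\Delta_t+\beta_t(P_t-\hat A_{t+1}\hat X_t-\Gamma_{t+1}).
\end{aligned}$$

**Eliminating the Splitting Variable.** Define $H_t=\hat A_{t+1}-\hat A_t$ and

$$S_t=\mathrm{clip}(\Delta_t+\beta_t\widetilde\Gamma_t). \tag{2}$$

The second line of the algorithm says that $\beta_t\Gamma_{t+1}=\Delta_t+\beta_t\widetilde\Gamma_t-S_t$. Substituting this into the remaining lines gives

$$\hat A_{t+1}=\Pi_{\mathcal A}\Big(\hat A_t+\frac{\tau_t}{\beta_t}S_t\hat X_t^\top\Big), \tag{3}$$

$$\Delta_{t+1}=S_t-\beta_tH_t\hat X_t. \tag{4}$$

Thus OIADMM is projected subgradient descent with $S_t$ in place of $\mathrm{sign}(\widetilde\Gamma_t)$.

¹ The dictionary update is written in [4] as the minimizer over $\mathcal A$ of $\langle G_{t+1},A-\hat A_t\rangle+\|A-\hat A_t\|^2/(2\tau_t)$. Completing the square gives $\Pi_{\mathcal A}(Z)$ with $Z=\hat A_t-\tau_tG_{t+1}$. The closed form $\Pi_{\mathcal A}(\max\{0,Z\})$ in [4] is the same point: both projections vanish wherever $Z\le0$, and on such matrices the two squared distances differ by a constant.

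### 3.2 Analysis of OIADMM

**Proof Flow.** Lemma 3.2 bounds the cost of using $S_t$ instead of the sign matrix. Lemma 3.3 bounds the one-round regret for the linear loss defined by $S_t$. The term $\|S_t\|^2$ enters the two bounds with opposite signs, and their sum telescopes.

**Lemma 3.2.** *Let $\Lambda_t=\mathrm{sign}(\widetilde\Gamma_t)$. Then*

$$2\beta_t\big(\|\widetilde\Gamma_t\|_1-\langle S_t,\widetilde\Gamma_t\rangle\big)\le\|\Lambda_t\|^2+\|\Delta_t\|^2-\|S_t\|^2.$$

*Proof.* Apply (1) to the projection (2), with $Y=\Lambda_t$. The left side of the claim is then

$$2\langle\beta_t\widetilde\Gamma_t,\Lambda_t-S_t\rangle\le2\langle S_t-\Delta_t,\Lambda_t-S_t\rangle=\|\Lambda_t\|^2+\|\Delta_t\|^2-\|S_t\|^2-\|\Lambda_t+\Delta_t-S_t\|^2.\qquad\square$$

**Lemma 3.3.** *If $1/\tau_t\ge\Psi_{\max}(\hat X_t)$, then for every $A\in\mathcal A$,*

$$2\beta_t\langle S_t,(A-\hat A_t)\hat X_t\rangle\le\|S_t\|^2-\|\Delta_{t+1}\|^2+\frac{\beta_t^2}{\tau_t}\big(\|A-\hat A_t\|^2-\|A-\hat A_{t+1}\|^2\big).$$

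*Proof.* Applying (1) to the projection (3), with $Y=A$, gives

$$2\beta_t\langle S_t,(A-\hat A_{t+1})\hat X_t\rangle\le\frac{2\beta_t^2}{\tau_t}\langle H_t,A-\hat A_{t+1}\rangle=\frac{\beta_t^2}{\tau_t}\big(\|A-\hat A_t\|^2-\|A-\hat A_{t+1}\|^2-\|H_t\|^2\big).$$

Taking squared norms in (4) gives

$$2\beta_t\langle S_t,H_t\hat X_t\rangle=\|S_t\|^2-\|\Delta_{t+1}\|^2+\beta_t^2\|H_t\hat X_t\|^2.$$

Add the two displays and use $\|H_t\hat X_t\|^2\le\|H_t\|^2/\tau_t$. $\square$

**Theorem 3.4.** *Let $\Phi,D>0$, and suppose that a run of OIADMM satisfies (i) $\|\mathrm{sign}(\widetilde\Gamma_t)\|\le\Phi$ for all $t$, (ii) $\hat A_1=\mathbf 0$ and $\|A^{\rm opt}\|\le D$, (iii) $\Delta_1=\mathbf 0$, and (iv) $1/\tau_t\ge\Psi_{\max}(\hat X_t)$ for all $t$. Let $0<\tau_m\le\min_t\tau_t$ and $\beta=\frac\Phi D\sqrt{\tau_mT}$. Suppose that either*

*(a) $\tau_t$ is constant or nondecreasing, and $\beta_t=\beta$; or*

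*(b) $\tau_t$ is arbitrary, and $\beta_t=\beta\,\tau_t/\tau_m$.*

*Then*

$$R(T)\le\frac{\Phi D\sqrt T}{\sqrt{\tau_m}}+\sum_{t=1}^T\|A^{\rm opt}E_t\|_1. \tag{5}$$

*Proof.* Add the two lemmas, divide by $2\beta_t$, and use $\langle S_t,P_t-A\hat X_t\rangle\le\|P_t-A\hat X_t\|_1$. For every $A\in\mathcal A$, this gives

$$\|\widetilde\Gamma_t\|_1-\|P_t-A\hat X_t\|_1\le\frac{\Phi^2+\|\Delta_t\|^2-\|\Delta_{t+1}\|^2}{2\beta_t}+\frac{\beta_t}{2\tau_t}\big(\|A-\hat A_t\|^2-\|A-\hat A_{t+1}\|^2\big). \tag{6}$$

The choice $A=\hat A_t$ shows that the first numerator is nonnegative. Since $\beta_t\ge\beta$, we may replace its denominator by $2\beta$.

Now take $A=A^{\rm opt}$ and sum over $t$. In both cases the weights $\beta_t/\tau_t$ are nonincreasing and at most $\beta/\tau_m$. Hence every $\|A^{\rm opt}-\hat A_t\|^2$ with $t\ge2$ has a nonpositive coefficient in the sum, and (ii) and (iii) give

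$$\sum_{t=1}^T\big(\|\widetilde\Gamma_t\|_1-\|P_t-A^{\rm opt}\hat X_t\|_1\big)\le\frac{T\Phi^2}{2\beta}+\frac{\beta D^2}{2\tau_m}=\frac{\Phi D\sqrt T}{\sqrt{\tau_m}}.$$

Finally, $\|P_t-A^{\rm opt}\hat X_t\|_1\le\|P_t-A^{\rm opt}X_t\|_1+\|A^{\rm opt}E_t\|_1$. $\square$

**Remark (Hypotheses).** Conditions (i)–(iv) follow from those of [4].

- Condition (i) is stated there as a bound on $\partial\|\Gamma_t\|_1$, and is applied to a subgradient at $\widetilde\Gamma_t$. Either form implies ours. Every subdifferential of $\|\cdot\|_1$ contains a $\pm1$ matrix, so a bound on a whole subdifferential forces $\Phi\ge\sqrt{mn}$. Among the subgradients at $\widetilde\Gamma_t$, the sign matrix has the least norm.
- Conditions (ii) and (iii) are unchanged.
- Condition (iv) is stated there as $1/\tau_t\ge2\Psi_{\max}(\hat X_t)$. Neither regret proof needs the factor 2.

**Remark (Parameters).** Let $d_t=\|A^{\rm opt}-\hat A_t\|^2$. The proof in [4] uses the step

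$$\sum_t\frac{d_t-d_{t+1}}{\tau_t}\le\sum_t\frac{d_t-d_{t+1}}{\tau_m},$$

which can fail. On any run with $\beta_t=\beta$ where it holds, whatever the definition of $\tau_m$, summing (6) also gives (5). Our argument therefore covers every run on which the original one is valid.

**Equality Constraint Violation.** Theorem 4.7 of [4] bounds the accumulated squared violation of the splitting constraint $\Gamma=P_t-A\hat X_t$ by $O(\sqrt T)$. The reformulation gives a bound independent of $T$.

**Theorem 3.5.** *Under the hypotheses of Theorem 3.4,*

$$\sum_{t=1}^T\|\Gamma_{t+1}-P_t+\hat A_{t+1}\hat X_t\|^2\le\frac{4mnD^2}{\Phi^2\tau_m}.$$

*Proof.* Lemma 3.3 with $A=\hat A_t$ gives

$$\|\Delta_{t+1}\|\le\|S_t\|\le\sqrt{mn}. \tag{7}$$

The $t$th summand equals $\|\Delta_t-\Delta_{t+1}\|^2/\beta_t^2$, so it is at most $4mn/\beta^2=4mnD^2/(\Phi^2\tau_mT)$. $\square$

The choice $\Phi=\sqrt{mn}$ always satisfies (i), and makes this bound $4D^2/\tau_m$.

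## 4 Conclusion

A round of OIADMM consists of two projections, and the regret bound follows by adding one inequality for each. This view also shows that the multipliers stay bounded, and that the effective step size is $\tau_t/\beta_t$. When $\tau_t$ is adapted to the data, keeping this ratio fixed preserves the guarantee.

## A Why the Parameter Setting Must Be Corrected

As printed, [4, Theorem 4.6] asserts (5) with $\tau_m=\max_t1/\tau_t$ and $\beta_t=\frac\Phi D\sqrt{\tau_mT}$, for all $\tau_t$ satisfying $1/\tau_t\ge2\Psi_{\max}(\hat X_t)$. The examples below are not needed for the proof of Theorem 3.4. They show why its statement differs.

In both examples, $m=n=k=1$, so $\mathcal A=[0,1]$ and we may take $\Phi=D=1$. We set $E_t=0$, $\hat A_1=\Delta_1=0$, and $\tau_t=1/(2\Psi_{\max}(\hat X_t))$, which is the rule used in the experiments of [4]. All the printed hypotheses hold.

**The Definition of $\tau_m$.** Let $T=1$ and $P_1=\hat X_1=1$, so that $\tau_1=1/2$. Then $R(1)=1$. The printed definition gives $\tau_m=2$ and the false bound $R(1)\le1/\sqrt2$.

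**A Constant Penalty with Varying $\tau_t$.** Redefining $\tau_m$ is not enough.

**Proposition A.1.** *Let $T$ be even. Let $(P_t,\hat X_t,\tau_t)$ equal $(2,2,\frac18)$ for odd $t$ and $(0,1,\frac12)$ for even $t$. For every constant penalty $\beta_t=\beta>0$,*

$$R(T)\ge\frac T2-\frac{2T}\beta.$$

*Proof.* Put $u_t=\beta\hat A_t\ge0$. We show by induction that $u_t\le2$ for odd $t$, starting from $u_1=0$.

If $t$ is odd and $u_t\le2$, then (3) gives $u_{t+1}\le u_t+\frac14\le\frac94$. Inequality (7) uses only condition (iv), so $\Delta_{t+1}\le1$. Hence

$$S_{t+1}=\mathrm{clip}(\Delta_{t+1}-u_{t+1})\le\max\{-1,\,1-u_{t+1}\}.$$

By (3) again,

$$u_{t+2}\le\max\big\{0,\ u_{t+1}+\tfrac12S_{t+1}\big\}\le\max\big\{u_{t+1}-\tfrac12,\ \tfrac12(u_{t+1}+1)\big\}\le2.$$

The algorithm therefore loses at least $2-4/\beta$ in each odd round. The fixed dictionary $A=1$ loses exactly 1 in each pair of rounds. Summing over the $T/2$ pairs proves the claim. $\square$

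For any $\tau_m>0$ independent of $T$, the penalty $\beta=\sqrt{\tau_mT}$ thus gives $R(T)\ge T/2-O(\sqrt T)$ on this sequence. The penalties of Theorem 3.4(b), with $\tau_m=1/8$, give $R(T)\le\sqrt{8T}$ on the same sequence.
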